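# Learning Unions of Boxes with Fewer Examples than Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of $k$ axis-parallel boxes in $\mathbb R^d$ has VC dimension $O_k(d)$, but the known polynomial-time learners for fixed $k$ use about $d^k$ examples. They rely on linearization, which expands the union into $d^k$ products of constraints and learns these separately. We show that this cost is not necessary. For every fixed $k\ge4$, any Boolean function of $k$ boxes can be learned in polynomial time, under any distribution, from $\widetilde O(d^{3k/4}/\epsilon)$ examples. For $k=2$ and $k=3$ the exponents are $5/3$ and $7/3$. The learner first makes its inputs sparse, and then fits a quadratic model on whitened features of half the usual degree. In contrast, for unions of $k$ subspaces of $\mathbb F_2^d$, linearization is essentially optimal: $d^{k-o(1)}$ examples are necessary if learning parity with low noise is hard.

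## 1 Introduction

Unions of boxes describe rule sets over numerical attributes, and on Boolean inputs they are the $k$-term DNF formulas. For constant $k$, about $d/\epsilon$ examples suffice to learn them if computation is free [5]. Finding a consistent union of $k$ boxes, however, is NP-hard already for $k=2$ [20].

The classical remedy is to enlarge the hypothesis class. A point lies outside all $k$ boxes exactly when it violates one constraint of each. The complement of the target is therefore a union of at most $(2d)^k$ orthants, which can be learned efficiently [5, 16, 20, 23]. This *linearization* forgets that all the orthants are built from the same $2dk$ thresholds, and it uses $\widetilde O(d^k)$ examples.

Must an efficient learner pay this price? Shalev-Shwartz, Shamir and Tromer [22] raised the question for 3-term DNF, leaving a gap between $d$ and $d^3$. We know of no published polynomial-time learner for unions of $k$ boxes whose sample exponent is below $k$.

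We give such a learner. Its main component is a classifier of the form
$$
\mathbf z\mapsto \operatorname{sign}\big(\mathbf h(\mathbf z)^\top(\mathbf M_-^{-1}-\mathbf M_+^{-1})\,\mathbf h(\mathbf z)\big). \tag{1}
$$
Here $\mathbf h$ lists products of only $k/2$ threshold features, and $\mathbf M_\pm$ are positive definite matrices learned from the data. The classifier whitens $\mathbf h(\mathbf z)$ in two ways and compares the resulting lengths.

Our results are the following.

- On inputs with at most $s$ nonzero coordinates, and for even $k$, model (1) can be trained with $\widetilde O(d^{k/2}s^k)$ mistakes (Section 3).
- Arbitrary inputs can be made sparse. This gives sample complexity $\widetilde O(d^{e_k}/\epsilon)$ for every Boolean function of $k$ boxes (Section 4), where
$$
e_2=\tfrac53,\qquad e_3=\tfrac73,\qquad e_k=\tfrac{3k}{4}\quad(k\ge4). \tag{2}
$$
- For unions of $k$ subspaces of $\mathbb F_2^d$, no polynomial saving over $d^k$ is possible, assuming the hardness of low-noise LPN (Section 5).

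**Organization.** Section 2 sets up the problem, Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the appendices.

**Notations.** Vectors and matrices are in bold, and $\|\cdot\|$ is the Euclidean norm. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. The number $k$ is a constant. The symbols $\widetilde O$ and $\lesssim$ hide polylogarithmic factors, whose constants and exponents may depend on $k$. Empty products equal $1$, and $\operatorname{sign}(0)=+1$.

## 2 Preliminaries

**Problem setup.** A box is a product of $d$ closed, possibly unbounded, intervals. A *function of $k$ boxes* is a map $f:\mathbb R^d\to\{\pm1\}$ whose value depends only on which of $k$ boxes contain the input. Both the boxes and the combining rule are unknown.

The learner receives independent examples $(\mathbf x,f(\mathbf x))$ from an arbitrary distribution. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$ that can be evaluated in polynomial time. Our learner accesses real numbers only through comparisons.

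**From boxes to thresholds.** Let $P$ be a multiset of $N$ points and put $D=2d$. Map $\mathbf x\in P$ to its *rank vector* $\mathbf z\in\{0,\dots,N\}^D$, given by
$$
z_i=\#\{\mathbf x'\in P:x'_i\le x_i\},\qquad z_{d+i}=\#\{\mathbf x'\in P:x'_i\ge x_i\}.
$$
Then $x_i>b$ if and only if $z_i>\#\{\mathbf x'\in P:x'_i\le b\}$, and similarly for lower endpoints. Box $j$ is thus described by a vector $\boldsymbol\theta_j\in\{0,\dots,N\}^D$. A point lies outside it exactly when the *violation count*
$$
v_j(\mathbf z)=\#\{i:z_i>\theta_{j,i}\}
$$
is positive.

We call a labeled sample in $\{0,\dots,N\}^D\times\{\pm1\}$ *$k$-realizable* if there are $\boldsymbol\theta_1,\dots,\boldsymbol\theta_k$ and $g:2^{[k]}\to\{\pm1\}$ such that every example satisfies
$$
y=g\big(\{j:v_j(\mathbf z)\ge1\}\big). \tag{3}
$$

**Representation.** Write integers with $L=\lceil\log_2(N+1)\rceil$ bits. For integers $a,b$, we have $a>b$ exactly when there is a string $\pi$ such that $\pi1$ is a prefix of $a$ and $\pi0$ is a prefix of $b$. This string is then unique.

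Index coordinates by pairs $(i,\pi)$ with $i\in[D]$ and $|\pi|<L$, and define
$$
\boldsymbol\phi(\mathbf z)_{i,\pi}=\mathbf 1\{\pi1\text{ is a prefix of }z_i\},\qquad
(\mathbf w_j)_{i,\pi}=\mathbf 1\{\pi0\text{ is a prefix of }\theta_{j,i}\}.
$$
For $s$-sparse $\mathbf z$,
$$
\langle\mathbf w_j,\boldsymbol\phi(\mathbf z)\rangle=v_j(\mathbf z)\le s,\qquad
\|\mathbf w_j\|^2\le LD,\qquad
\|\boldsymbol\phi(\mathbf z)\|^2\le Ls. \tag{4}
$$
For $k=2q$, our representation is $\mathbf h(\mathbf z)=(1,\boldsymbol\phi(\mathbf z))^{\otimes q}$. Its dimension is at most $(1+2DN)^q$.

## 3 A quadratic model for sparse inputs

In this section $k=2q$ and $s\ge1$ is an integer. Algorithm 1 updates the two matrices only when it makes a mistake.

> **Algorithm 1: Training the quadratic model**
>
> **Input:** $k=2q$, $s$, and a sample $S$ of $s$-sparse examples.
>
> Set $\beta=4(4k+1)^ks^q$ and $\mathbf M_+=\mathbf M_-=\mathbf I$. While (1) misclassifies some $(\mathbf z,y)\in S$:
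>
> 1. Let $\mathbf h=\mathbf h(\mathbf z)$ and $p_\sigma=\mathbf h^\top\mathbf M_\sigma^{-1}\mathbf h$ for $\sigma=\pm1$.
> 2. Let $\omega\in\{2^r:r\in\mathbb Z\}$ satisfy $\frac1{2\beta^2}<\omega p_y\le\frac1{\beta^2}$.
> 3. For $\sigma=\pm1$, set $\mathbf M_\sigma\leftarrow\mathbf M_\sigma+\omega(1+\sigma y\beta)\,\mathbf h\mathbf h^\top$.

**Theorem 1 (Mistake bound).**

1. On every sample, both matrices remain positive definite, and the first $t$ updates can be computed exactly in time polynomial in $t,D,N,s$ and $|S|$.
2. If $S$ is $k$-realizable, the number of updates is at most
$$
T(k,s):=8\beta^2(2L^2D)^q=\widetilde O\big(D^{k/2}s^k\big).
$$

**Why sparsity helps.** The target is the sign of a multilinear polynomial in $v_1,\dots,v_k$ with margin at least $\mu/2$, where $\mu=\prod_j\max(1,v_j)$. Each monomial is a product of two linear functions of $\mathbf h$. After whitening, the cost of such a function is its weighted second moment on the data. Each of these functions lies between $0$ and $\min(\mu,s^q)$, so its square is at most $s^q\mu$. An example with many violations thus increases the cost, but also supplies the margin that pays for it. Appendix A gives the proof.

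## 4 Learning functions of boxes

### 4.1 Making the inputs sparse

Rank vectors are dense, so Theorem 1 does not apply to them directly. We sparsify them using one observation. On the examples that violate a given constraint of box $j$, the label depends only on the other $k-1$ boxes.

For a sample $R$, write $R_{i,t}$ for its examples with $z_i>t$. Set $s_2=D^{1/3}$, and $s_k=D^{1/4}$ for even $k\ge4$.

> **Algorithm 2: $\mathrm{Fit}(k,s,S)$**
>
> **Input:** $k\ge0$, $s\in\{\frac12,1,2,4,\dots\}$ with $s\le2D$, and a sample $S$ of $s$-sparse examples.
>
> **Step 1.** If $S$ is empty or all its labels agree, return a consistent constant. Otherwise, if $k=0$ or $s<1$, fail.
>
> **Step 2.** If $k$ is even and $s\le s_k$, run Algorithm 1. Return its classifier if it stops within $T(k,s)$ updates, and fail otherwise.
>
> **Step 3.** Set $R=S$ and $S'=\emptyset$, and start an empty list of rules. While $R\ne\emptyset$, perform the following *round*.
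>
> - **(a)** Set $\Delta=s|R|/(4D)$. This value stays fixed during the round.
> - **(b)** While there is a pair $(i,t)$ with $|R_{i,t}|\ge\Delta$ for which $\mathrm{Fit}(k-1,s,R_{i,t})$ returns a hypothesis $H$, append the rule "if $z_i>t$, output $H(\mathbf z)$" and delete $R_{i,t}$ from $R$.
> - **(c)** Let $\tau_i$ be the least integer $t\ge0$ with $|R_{i,t}|<\Delta$, and define $z^{\tau}_i=z_i\mathbf 1\{z_i>\tau_i\}$. Append the rule "if $\mathbf z^\tau$ is $(s/2)$-sparse, output $H'(\mathbf z^\tau)$", with $H'$ as in Step 4. Delete the examples that meet this condition from $R$, and add their truncations $(\mathbf z^\tau,y)$ to $S'$.
>
> **Step 4.** Let $H'=\mathrm{Fit}(k,s/2,S')$, failing if this call fails. Return the list. It applies the first rule whose condition holds, and outputs $+1$ if there is none.

Suppose the initial sample consists of rank vectors of points of $P$. We describe the output to a decoder who knows $P$, in sorted order, but not its labels. The description contains the rules, with the shared hypothesis $H'$ of each list written once. For each run of Algorithm 1, it lists the labels and the indices in $P$ of the examples that caused updates.

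**Theorem 2 (Short consistent hypotheses).** Fix $k\ge2$. Let $S$ be a $k$-realizable sample of rank vectors from $P$ with $|S|\le N$, and let $s$ be the least power of two with $s\ge D$. Then $\mathrm{Fit}(k,s,S)$ runs in time $(DN)^{O(k)}$. It returns a hypothesis that is consistent with $S$ and whose description has
$$
D^{e_k}\operatorname{polylog}(DN)
$$
bits, with $e_k$ as in (2).

### 4.2 Sample complexity

**Theorem 3 (Learning functions of $k$ boxes).** For every fixed $k\ge2$, functions of $k$ boxes in $\mathbb R^d$ are PAC learnable under every distribution, in time polynomial in $d$, $1/\epsilon$ and $\log(1/\delta)$, from
$$
\widetilde O\!\left(\frac{d^{e_k}}{\epsilon}\log\frac2\delta\right)
$$
examples.

**Comparison with linearization.** The exponents of $d$ are as follows.

| Number of boxes | $2$ | $3$ | $4$ | $k\ge4$ |
|---|---|---|---|---|
| Linearization | $2$ | $3$ | $4$ | $k$ |
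| Theorem 3 | $5/3$ | $7/3$ | $3$ | $3k/4$ |

The bound counts every example drawn, whether or not its label is used. It requires no margin and does not depend on the precision of the thresholds.

**Overview of techniques.** The proofs, in Appendix B, balance two costs.

1. **Frequently violated constraints.** Each rule in Step 3(b) removes an $s/(4D)$ fraction of the sample. Eliminating one box therefore costs a factor of about $D/s$ in description length. The algorithm need not recognize true constraints, since any constraint on which the recursive call succeeds is equally useful.
2. **Rarely violated constraints.** When no such rule remains, every true threshold lies in the upper tail of its coordinate. Entries below the tails can be erased without changing any violation count. On the resulting sparse inputs, Theorem 1 costs a factor of about $s\sqrt D$ per box.

The two costs meet at $s=D^{1/4}$, where both equal $D^{3/4}$.

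## 5 Unions of subspaces: a lower bound

Linearization also learns unions of $k$ subspaces from $O(d^k)$ examples [3, 24]. One might hope for a general method that improves both cases. The next result rules this out under a standard cryptographic assumption.

**Assumption 1 (Low-noise LPN).** For every constant $c\in(0,1)$, no polynomial-time algorithm distinguishes the following two oracles with constant advantage for all large $n$. The first fixes a uniform $\mathbf w\in\mathbb F_2^n$ and returns independent samples $(\mathbf a,\langle\mathbf a,\mathbf w\rangle+e)$, with $\mathbf a$ uniform and $e\sim\mathrm{Bernoulli}(n^{-c})$. The second returns uniform vectors in $\mathbb F_2^{n+1}$.

The rate $n^{-1/2}$ is used in public-key encryption [1], and rates as low as $\log^2 n/n$ are used in [6].

**Theorem 4 (Linearization is essentially optimal for subspaces).** Fix $k\ge1$ and take $\epsilon=\delta=1/10$. Unions of $k$ subspaces of $\mathbb F_2^d$ are learnable in polynomial time from $O(d^k)$ examples. Under Assumption 1, for every $\gamma>0$, they are not learnable in polynomial time from $O(d^{k-\gamma})$ examples, whatever the hypothesis class.

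**What separates the two classes.** Both classes have VC dimension $O_k(d)$. For a box, violations add up to a nonnegative count, and Theorem 1 uses this count as a margin. Over $\mathbb F_2$, contributions from different coordinates cancel, and that argument is unavailable. Appendix C gives the proof.

## 6 Related work

**Boxes and DNF.** The expansion of $k$-term DNF into $k$-CNF comes from [20, 23]. Its geometric versions appear in [5, 16], and Blum and Singh [4] treat arbitrary functions of $k$ terms. The general lower bound of [13] is linear in $d$ for these classes. Klivans and Servedio [15] learn DNF with many terms in subexponential time. With membership queries, $k$-term DNF can be learned in time $\mathrm{poly}(d)\,2^{\widetilde O(\sqrt k)}$ [2]. Neither result improves the polynomial-time bound for constant $k$ from random examples.

**Computation versus sample size.** Tradeoffs between these resources were studied in [12, 22]. Daniely and Vardi [11] show, assuming local pseudorandom generators, that DNF with a superconstant number of terms is hard to learn. So one should expect the complexity of learning to grow with $k$. Our reduction in Section 5 is close in spirit to the structured-noise problems of Arora and Ge [3].

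**Techniques.** Viewing a low-rank tensor as a square matrix is used by Mu et al. [19]. Chen et al. [9] learn low-rank polynomials with a quadratic model on whitened features that express polynomials of half the degree. Theorem 1 uses this architecture with a different training rule and without a covariance assumption. Its determinant potential is related to the second-order Perceptron [8] and to online local learning [10].

Dyadic encodings of thresholds are standard [14, 17], and Lemma 1 is a variant of a classical construction of polynomial threshold functions [18]. Step 3(b) builds a decision list in the manner of Rivest [21], with recursively learned leaves as in Bshouty [7].

## 7 Conclusion

Efficient learners do not need $d^k$ examples for unions of $k$ boxes, while under LPN they essentially do for unions of $k$ subspaces over $\mathbb F_2$. We have not determined the optimal exponent for boxes and do not claim that (2) is tight. Our lower bound also does not cover real subspaces.

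## References

[1] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[2] J. Alman, S. Nadimpalli, S. Patel, R. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[3] S. Arora, R. Ge. New algorithms for learning in presence of errors. ICALP, 2011.

[4] A. Blum, M. Singh. Learning functions of $k$ terms. COLT, 1990.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[6] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. EUROCRYPT, 2019.

[7] N. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. Information Processing Letters, 1996.

[8] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order Perceptron algorithm. SIAM J. Computing, 2005.

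[9] M. Chen, Y. Bai, J. Lee, T. Zhao, H. Wang, C. Xiong, R. Socher. Towards understanding hierarchical learning: benefits of neural representations. NeurIPS, 2020.

[10] P. Christiano. Online local learning via semidefinite programming. STOC, 2014.

[11] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

[12] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. COLT, 1997.

[13] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

[14] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

[15] A. Klivans, R. Servedio. Learning DNF in time $2^{\widetilde O(n^{1/3})}$. JCSS, 2004.

[16] P. Long, M. Warmuth. Composite geometric concepts and polynomial predictability. Information and Computation, 1994.

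[17] W. Maass, M. Warmuth. Efficient learning with virtual threshold gates. Information and Computation, 1998.

[18] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[19] C. Mu, B. Huang, J. Wright, D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. ICML, 2014.

[20] L. Pitt, L. Valiant. Computational limitations on learning from examples. JACM, 1988.

[21] R. Rivest. Learning decision lists. Machine Learning, 1987.

[22] S. Shalev-Shwartz, O. Shamir, E. Tromer. Using more data to speed-up training time. AISTATS, 2012.

[23] L. Valiant. A theory of the learnable. CACM, 1984.

[24] R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis (GPCA). IEEE TPAMI, 2005.

## Appendix A: Proofs for Section 3

For $I\subseteq[k]$, write $v_I=\prod_{j\in I}v_j$. Recall that $\mu=\prod_j\max(1,v_j)$. Since the counts are nonnegative integers, $\mu\ge1$ and $0\le v_I\le\mu$ for every $I$.

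### A.1 A polynomial with large margin

**Lemma 1.** Let $C=4k$ and $F=\sum_{I\subseteq[k]}g(I)C^{|I|}v_I$. Every example satisfying (3) has $yF(\mathbf z)\ge\mu(\mathbf z)/2$.

*Proof.* Let $B=\{j:v_j(\mathbf z)\ge1\}$. Then $y=g(B)$ and $v_B=\mu$, and $v_I=0$ unless $I\subseteq B$. Hence
$$
yF\ge\mu\Big(C^{|B|}-\sum_{I\subsetneq B}C^{|I|}\Big)
=\mu\,C^{|B|}\Big(2-(1+1/C)^{|B|}\Big)
\ge\mu\,(2-e^{1/4})\ge\frac\mu2.\qquad\square
$$

### A.2 Proof of Theorem 1, part 1

Consider an update and suppose that both matrices are positive definite before it. A mistake means that $p_y\ge p_{-y}$. By Cauchy–Schwarz, $\mathbf h\mathbf h^\top\preceq p_\sigma\mathbf M_\sigma$.

The update subtracts $\omega(\beta-1)\mathbf h\mathbf h^\top$ from $\mathbf M_{-y}$, and $\omega(\beta-1)p_{-y}\le1/\beta\le1/2$. It adds $\omega(\beta+1)\mathbf h\mathbf h^\top$ to $\mathbf M_y$, and $\omega(\beta+1)p_y\le1$. By induction, after $t$ updates,
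$$
2^{-t}\mathbf I\preceq\mathbf M_\pm\preceq2^t\mathbf I.
$$

By (4), $1\le\|\mathbf h\|^2\le(2Ls)^q$. So every weight used so far is a power of two whose exponent has absolute value $O(t+\log(2Ls))$. The matrices therefore have dyadic entries of polynomial length, and exact rational arithmetic takes polynomial time. $\square$

### A.3 Proof of Theorem 1, part 2

Suppose the algorithm makes $T$ updates. Let $(\mathbf z_t,y_t)$ be the example at update $t$, with weight $\omega_t$ and representation $\mathbf h_t$. Then
$$
\mathbf M_\pm=\mathbf I+\sum_t\omega_t(1\pm\beta y_t)\mathbf h_t\mathbf h_t^\top. \tag{5}
$$
We bound $\Phi=\ln\det\mathbf M_++\ln\det\mathbf M_-$ from both sides.

**Each update increases $\Phi$.** Put $a=\omega p_y\in(\frac1{2\beta^2},\frac1{\beta^2}]$. By the matrix determinant lemma and $p_{-y}\le p_y$, an update multiplies the product of the determinants by at least
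$$
\big(1+(\beta+1)a\big)\big(1-(\beta-1)a\big)=1+2a-(\beta^2-1)a^2\ge1+a.
$$
Since $\ln(1+a)\ge a/2$,
$$
\Phi\ge\frac{T}{4\beta^2}. \tag{6}
$$

**The total weight is bounded.** Let $V=\sum_t\omega_t\mu(\mathbf z_t)$ and $U=(LD)^q$. Both matrices in (5) are positive definite, so every vector $\mathbf u$ satisfies
$$
\beta\,\Big|\sum_t\omega_ty_t\langle\mathbf u,\mathbf h_t\rangle^2\Big|
\le\|\mathbf u\|^2+\sum_t\omega_t\langle\mathbf u,\mathbf h_t\rangle^2. \tag{7}
$$

For $J\subseteq[k]$ with $|J|\le q$, define
$$
\mathbf u_J=\bigotimes_{j\in J}(0,\mathbf w_j)\otimes(1,\mathbf 0)^{\otimes(q-|J|)}.
$$
By (4), $\langle\mathbf u_J,\mathbf h(\mathbf z)\rangle=v_J(\mathbf z)$ and $\|\mathbf u_J\|^2\le U$. On $s$-sparse inputs we also have $v_J^2\le s^q\mu$.

Split any $I\subseteq[k]$ into disjoint sets $J,J'$ of size at most $q$. Then $4v_I=(v_J+v_{J'})^2-(v_J-v_{J'})^2$. Applying (7) to $\mathbf u_J+\mathbf u_{J'}$ and $\mathbf u_J-\mathbf u_{J'}$ gives
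$$
\Big|\sum_t\omega_ty_tv_I(\mathbf z_t)\Big|
\le\frac{\|\mathbf u_J\|^2+\|\mathbf u_{J'}\|^2+\sum_t\omega_t\big(v_J(\mathbf z_t)^2+v_{J'}(\mathbf z_t)^2\big)}{2\beta}
\le\frac{U+s^qV}{\beta}.
$$

The absolute values of the coefficients of $F$ sum to $(4k+1)^k$. Lemma 1 and the choice of $\beta$ now yield
$$
\frac V2\le\sum_t\omega_ty_tF(\mathbf z_t)
\le(4k+1)^k\,\frac{U+s^qV}{\beta}
=\frac{U}{4s^q}+\frac V4.
$$
Thus $\sum_t\omega_t\le V\le U/s^q$.

**Bounding $\Phi$.** A positive definite matrix satisfies $\ln\det\mathbf M\le\operatorname{tr}(\mathbf M-\mathbf I)$. The label-dependent terms in (5) cancel when the two traces are added, so
$$
\Phi\le2\sum_t\omega_t\|\mathbf h_t\|^2\le2(2Ls)^q\,\frac U{s^q}=2(2L^2D)^q.
$$
Together with (6), this gives $T\le8\beta^2(2L^2D)^q$. $\square$

## Appendix B: Proofs for Section 4

### B.1 Termination and correctness

**Lemma 2.** On every input, each round of Step 3 appends at most $4D/s$ rules in part (b) and reduces $|R|$ by more than half. Any hypothesis returned by Fit is consistent with its input sample.

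*Proof.* Let $r$ be the size of $R$ at the start of the round. Each rule in (b) deletes at least $\Delta=sr/(4D)>0$ examples, so there are at most $4D/s$ such rules.

In (c), $\tau_i$ exists because $R_{i,N}$ is empty. The truncated examples have fewer than $D\Delta=sr/4$ nonzero entries in total. So fewer than $r/2$ of them have more than $s/2$ nonzero entries, and only these stay in $R$.

Each example is deleted at the first rule whose condition it meets. It then belongs, possibly truncated, to the sample on which that rule's hypothesis is trained. Consistency follows by induction over the recursive calls. $\square$

**Lemma 3.** If $S$ is $k$-realizable, then $\mathrm{Fit}(k,s,S)$ does not fail.

*Proof.* We use induction on $k$ and, for fixed $k$, on $s$. If $k=0$, all labels agree. If $s<1$, all inputs are zero, so again all labels agree. Step 2 succeeds by Theorem 1.

Consider a round of Step 3, and fix $j\in[k]$ and $i\in[D]$. Every example in $R_{i,\theta_{j,i}}$ has $v_j\ge1$. This sample is therefore $(k-1)$-realizable, using the other threshold vectors and the rule $I\mapsto g(I\cup\{j\})$. By induction, the recursive call on it succeeds. So when (b) ends we must have $|R_{i,\theta_{j,i}}|<\Delta$, which means
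$$
\tau_i\le\theta_{j,i}\qquad\text{for all }i,j.
$$

Truncation thus erases only entries that violate no constraint. Since the thresholds are nonnegative, it creates no violations either. Hence $v_j(\mathbf z^\tau)=v_j(\mathbf z)$ for all $j$.

This holds in every round. The whole sample $S'$ is therefore $k$-realizable with the original thresholds and the original $g$. It is $(s/2)$-sparse, so Step 4 succeeds by induction. $\square$

### B.2 Proof of Theorem 2

Success and consistency follow from Lemmas 2 and 3.

**Running time.** An execution of Step 3 searches the $D(N+1)$ pairs $(i,t)$ at most $O(N)$ times. For fixed $k$, the parameter $s$ is halved $O(\log D)$ times. A call with parameter $k$ thus leads to $(DN)^{O(1)}$ calls with parameter $k-1$, and there are $(DN)^{O(k)}$ calls in total. Every run of Algorithm 1 is cut off after $T(k,s)$ updates, and takes time $(DN)^{O(k)}$ by Appendix A.2.

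**Decoding.** Given the index of a point of $P$, the decoder computes its rank vector and passes it through the listed rules. This recovers the truncated form in which the point reached Algorithm 1. The decoder can then replay the updates and reconstruct $\mathbf M_\pm$. Each update therefore costs $O(\log N)$ bits.

**Description length.** Let $E_k(s)$ be the greatest description length of a hypothesis returned by $\mathrm{Fit}(k,s,\cdot)$ on at most $N$ examples. The maximum includes non-realizable samples, since Step 3(b) may use them.

We have $E_0(s)\lesssim1$ and $E_k(1/2)\lesssim1$. When Step 2 applies, the cutoff gives
$$
E_k(s)\lesssim D^{k/2}s^k\qquad(k\text{ even},\ 1\le s\le s_k). \tag{8}
$$
Otherwise, Lemma 2 allows $O(\log N)$ rounds. Each stores at most $4D/s$ recursive hypotheses and one vector $\boldsymbol\tau$, so
$$
E_k(s)\le E_k(s/2)+\widetilde O\Big(D+\frac Ds\,E_{k-1}(s)\Big). \tag{9}
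$$
Unrolling (9) produces $O(\log D)$ terms, so it suffices to bound the largest. Below, $s'$ ranges over the powers of two between $1$ and $s$.

- For $k=1$, we get $E_1(s)\lesssim D$.
- For $k=2$, the terms with $s'>D^{1/3}$ are $\lesssim D^2/s'\le D^{5/3}$. With (8), this gives $E_2(s)\lesssim\min(Ds^2,D^{5/3})$.
- For $k=3$, each term is $\lesssim\min(D^2s',D^{8/3}/s')$. So $E_3(s)\lesssim\min(D^2s,D^{7/3})$.
- For $k=4$, each term is $\lesssim(D/s')D^2s'=D^3$. The bound (8) is also $\lesssim D^3$, so $E_4(s)\lesssim D^3$.

For $k\ge5$, assume inductively that $E_{k-1}\lesssim D^{3(k-1)/4}$. The terms with $s'>D^{1/4}$ are then $\lesssim D^{3k/4}$. If $k$ is even, the recursion ends with (8), which is also $\lesssim D^{3k/4}$. If $k$ is odd and $s'\le D^{1/4}$, we apply (8) to $k-1$:
$$
\frac D{s'}E_{k-1}(s')\lesssim D^{(k+1)/2}(s')^{k-2}\le D^{(k+1)/2+(k-2)/4}=D^{3k/4}.
$$
In all cases $E_k(s)\lesssim D^{e_k}$. $\square$

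### B.3 Proof of Theorem 3

Draw examples $\mathbf x_1,\dots,\mathbf x_{2m-1}$ with their labels. They define the following predictor. On input $\mathbf x$, form
$$
P=\{\mathbf x_1,\dots,\mathbf x_{2m-1},\mathbf x\},\qquad N=2m,
$$
and compute the rank vectors. Run Fit on the first $m$ labeled examples, and evaluate the result on the rank vector of $\mathbf x$. This takes polynomial time. The training sample is $k$-realizable by Section 2.

Let $\mathbf x$ be a fresh random point, and condition on the multiset $P$. The training points then form a uniformly random half of $P$. Given the training points, $\mathbf x$ is uniform in the other half.

By Theorem 2, the output belongs to a family of at most $2^b$ classifiers that depends only on $P$, where $b=D^{e_k}\operatorname{polylog}(Dm)$. A classifier with $r$ errors on $P$ is consistent with a random half with probability at most $2^{-r}$. By a union bound, with probability at least $1-1/m$ the output has at most $b+\log_2m$ errors on $P$. The expected error of the predictor is therefore at most
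$$
\frac{b+\log_2m+1}{m}.
$$

For a suitable $m=\widetilde O(d^{e_k}/\epsilon)$, this is at most $\epsilon/4$. By Markov's inequality, the predictor then has error at most $\epsilon/2$ with probability at least $1/2$.

Build $\lceil\log_2(2/\delta)\rceil$ independent predictors. With probability at least $1-\delta/2$, one of them has error at most $\epsilon/2$. Select the predictor with the fewest mistakes on $O(\epsilon^{-1}\log(2/\delta))$ further examples. By the multiplicative Chernoff bound, it has error at most $\epsilon$ with overall probability at least $1-\delta$. $\square$

## Appendix C: Proof of Theorem 4

**Upper bound.** This is the standard linearization argument. Predict $+1$ exactly when $\mathbf x^{\otimes k}$ lies in the span of the tensor powers of earlier positive examples.

Suppose $\mathbf x$ lies outside the target subspaces $V_1,\dots,V_k$. Choose linear forms $\lambda_j$ that vanish on $V_j$ and have $\lambda_j(\mathbf x)=1$. Their tensor product vanishes on the span but not on $\mathbf x^{\otimes k}$. So the rule never errs on a negative example, and every mistake increases the dimension of the span. There are at most $d^k$ mistakes, and the usual online-to-batch conversion gives the claim.

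**Lower bound.** We may assume $\gamma<1$. Suppose a polynomial-time learner uses $m=O(d^{k-\gamma})$ examples. Set
$$
c=1-\frac\gamma{2k},\qquad r=\lceil\log_2^2n\rceil,\qquad d=kr(n+1).
$$
View a point of $\mathbb F_2^d$ as $k$ blocks, each consisting of $r$ vectors in $\mathbb F_2^{n+1}$.

Given one of the oracles in Assumption 1, generate a labeled example as follows. Choose $y$ uniformly. If $y=+1$, fill all the blocks with fresh oracle samples. If $y=-1$, fill them with uniform vectors. Train the learner on $m$ such examples, and accept if it predicts the label of one more. If training or evaluation exceeds its time bound, predict $+1$.

With the uniform oracle, the label is independent of the point. The test accepts with probability $1/2$.

With the LPN oracle, let $V_j$ be the subspace of points in which every vector of block $j$ is orthogonal to $(\mathbf w,1)$. A positive example lies outside $\bigcup_jV_j$ only if every block contains a noisy sample, which has probability at most $(rn^{-c})^k$. A negative example lies inside the union with probability at most $k2^{-r}$. Moreover,
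$$
(m+1)\big((rn^{-c})^k+k2^{-r}\big)=n^{-\gamma/2}\operatorname{polylog}(n)=o(1).
$$

So with probability $1-o(1)$, all $m+1$ examples coincide with independent examples labeled by $\bigcup_jV_j$. The test then accepts with probability at least $(9/10)^2-o(1)$. This is a constant advantage, contradicting Assumption 1. $\square$
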